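# The Query Cost of Variance Reduction in Online Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rows of data a query must read to obtain the variance reduction that machine learning offers in a randomized experiment. When a metric is zero for most users, the difference in means needs only the active users' assignments, while regression adjustment generally needs everyone's. We introduce an estimator, SPRATE, which soft-thresholds the predictions and subsamples the residuals without seeing any assignment. It reads $C$ times as many rows as the difference in means. For every finite-variance outcome and predictor, its A/A variance is at most $\kappa_C$ times that of the fully adjusted estimator MLRATE, where
$$\kappa_C=\frac2C\quad\Big(1\le C\le\frac43\Big),\qquad \kappa_C=\frac12\Big(1+\sqrt{\frac{C}{C-1}}\Big)\quad\Big(C\ge\frac43\Big).$$
No algorithm, even an adaptive one, can guarantee a smaller factor. In particular, the variance reduction that can be guaranteed with no extra rows is exactly $(2R^2-1)_+$. The factor $\kappa_C$ holds simultaneously for any number of metrics. We also find the efficiency bound for each distribution and row budget, and show that it calls for training with a reverse Huber loss.

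## 1 Introduction

Guo et al. (2021) proposed MLRATE, which predicts an outcome by cross-fitted machine learning (ML) and uses the prediction as the covariate in the regression of Lin (2013). The learner never sees the treatment, so one set of predictions serves many experiments. The recurring expense is the query, which joins the metric to one experiment's assignments.

For a sparse metric, adjustment can make this query far more expensive. If one user in a thousand makes a purchase, the difference in means needs only the purchasers' assignments and the two arm sizes. The predictions, however, are nonzero for nearly everyone. Guo et al. therefore suggest a "censoring" step that sets small predictions to zero, without quantifying the trade-off. This raises a question: how much variance reduction can any method obtain from a given number of rows?

We give three answers. First, we construct the sparse regression-adjusted treatment effect estimator (SPRATE), with valid confidence intervals (CIs). Its loss relative to MLRATE is bounded by a factor that does not depend on the sparsity or on the number of metrics. Second, we derive the efficiency bound over all algorithms with a given row budget. Third, we show that SPRATE's guarantee is the best possible for every budget $C\ge1$ and every level of predictive accuracy. A threshold appears at $R^2=1/2$. Above it, one can always beat the difference in means without reading more rows. Below it, one sometimes cannot.

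## 2 Regression adjustment on a row budget

### 2.1 Setup & motivation

The triples $(X_i,Y_i,T_i)$, $i\le N$, are iid, and $T\sim\text{Bernoulli}(p)$ is independent of $X$, with $0<p<1$. The target is $\tau=E[Y\mid T=1]-E[Y\mid T=0]$. Write $P$ for the pooled law of $(X,Y)$. We assume $EY^2<\infty$ and $s=P(Y\ne0)>0$. The *A/A law* is the one with $T$ independent of $(X,Y)$.

An algorithm has free access to all pairs $(X_i,Y_i)$, which are processed once per metric, and to the arm sizes. Its cost is the number of assignments $T_i$ it looks up, which we call rows. This follows the accounting in the implementation section of Guo et al. The difference in means reads about $sN$ rows.

A *design* is a proxy $h(X)\in L^2$ together with a probability $\pi(X,Y)$ that is positive wherever the residual $r=Y-h(X)$ is nonzero. With an independent uniform $U$ and the convention $0/0=0$, define a new metric and its variance:
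$$\widetilde Y=\frac r\pi\,1\{U<\pi\},\qquad v(h,\pi)=\operatorname{Var}(\widetilde Y)=E[r^2/\pi]-(Er)^2. \tag{1}$$
Since $E[\widetilde Y\mid X,Y,T]=Y-h(X)$, the treatment effect on $\widetilde Y$ is still $\tau$. Its difference in means reads at most $N\,E\pi$ rows in expectation.

Let $g_0$ be the limit of the ML predictor, and let $g$ be the least-squares projection of $Y$ on $(1,g_0(X))$. Put
$$v_{\rm ML}=E(Y-g)^2=(1-R^2)\operatorname{Var}(Y),\qquad \rho=\frac{Eg^2}{EY^2}=1-\frac{v_{\rm ML}}{EY^2}.$$
Because $(EY)^2\le s\,EY^2$, we have $0\le\rho-R^2\le s$. For a sparse metric, $\rho$ is essentially $R^2$.

Under the A/A law, MLRATE has asymptotic variance $v_{\rm ML}/(p(1-p))$, and a design has asymptotic variance $v(h,\pi)/(p(1-p))$. When $p=1/2$, the two variances are $4v_{\rm ML}-\tau^2$ and $4v(h,\pi)-\tau^2$ under *any* treatment effect. We therefore compare $v(h,\pi)$ with $v_{\rm ML}$.

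It is not enough to subsample the residuals $Y-g$. Many tiny predictions on inactive users contribute little to $v_{\rm ML}$, but a great deal to $E[r^2/\pi]$. Censoring is not enough either, since it always pays for every active user. The proxy and the sampling probabilities must be chosen together.

### 2.2 Related work

For a fixed residual, sampling with probability $\min(1,|r|/c)$ is the threshold sampling of Duffield, Lund and Thorup (2005). Our setting is a two-phase study, and efficiency for a fixed sampling rule is covered by the theory of Robins, Rotnitzky and Zhao (1994); see Kennedy (2020) for missing treatments. Optimal sampling rules are known when the *outcome* is costly (Gilbert, Yu and Rotnitzky, 2014; Zrnic and Candès, 2024; Wang et al., 2026). There the best proxy is the conditional mean at every budget. Here the assignment is costly, and the best proxy changes with the budget.

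The closest outcome-dependent designs target coefficients in a regression model. Ury (1975) shows that $C-1$ matched controls per case inflate the null variance by $C/(C-1)$. Fithian and Hastie (2014) obtain a factor of two for local case-control sampling in a correctly specified logistic model. Tao, Zeng and Lin (2020) derive optimal designs for an expensive covariate with a small coefficient. To our knowledge, no earlier result gives a sharp guarantee for the average treatment effect with an arbitrary predictor.

We borrow three further ideas. Worst-case comparisons of thresholding rules appear in sparse optimization (Shen and Li, 2018; Liu and Barber, 2020). The reverse Huber function was proposed as a penalty by Owen (2007), and its variational form appears in Pilanci, Wainwright and El Ghaoui (2015). Armstrong (2022) uses likelihood expansions to bound the efficiency of adaptive designs. Our lower bound follows that approach, and must also account for what the arm sizes reveal about unread rows.

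### 2.3 Estimation and inference with SPRATE

Fix $C\ge1$. Reading a positive number divided by zero as $\infty$, set
$$\omega=\min\Big\{\frac{\rho}{1-\rho},\ 1,\ \sqrt{\frac C{C-1}}-1\Big\},\qquad \kappa=\kappa(C,\rho)=\frac{1+\omega}{1+(C-1)\omega^2}. \tag{2}$$
The last ratio increases in $\omega$ up to $\sqrt{C/(C-1)}-1$. Hence $\kappa(C,\rho)\le\kappa(C,1)=\kappa_C$. Next set
$$\ell=\begin{cases}(C-1)\omega,&\omega<1,\\ C/4,&\omega=1,\end{cases}\qquad u=2\ell\kappa\,g(X). \tag{3}$$
Let $S_\lambda(u)=(1-\lambda/|u|)_+\,u$ denote soft thresholding. For $c>0$, define
$$h_c=S_{\ell c}(u),\qquad q_c=\begin{cases}|Y-u|+\ell c,&Y\ne0,\\ (|u|-\ell c)_+,&Y=0,\end{cases}\qquad \pi_c=\min(1,q_c/c). \tag{4}$$
Then $|Y-h_c|\le q_c$. The cost $E\pi_c$ is continuous and nonincreasing in $c$, and tends to $\ell s<Cs$ as $c\to\infty$. We choose $c$ to solve
$$E\pi_c=Cs. \tag{5}$$
If there is no positive solution, we take $h=u$ and $\pi=1\{Y\ne u\}$.

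> **Algorithm 1: SPRATE**
>
> *Once per metric, without assignments:*
> 1. Compute cross-fitted predictions $\widehat g_{k(i)}(X_i)$ on $K$ folds, as in MLRATE.
> 2. Regress $Y_i$ on a constant and these predictions. Call the fitted values $G_i$.
> 3. Evaluate (2)–(5) under the empirical law, with $G_i$ in place of $g(X_i)$, to obtain $\widehat h_i$ and $\widehat\pi_i$.
> 4. Draw $\widetilde Y_i$ as in (1) and store its nonzero values.
>
> *For each experiment:*
>
> 5. Return the difference in means $\widehat\tau$ of $\widetilde Y$, and $\widehat\sigma^2=\widehat{\operatorname{Var}}(\widetilde Y\mid T=1)/\widehat p+\widehat{\operatorname{Var}}(\widetilde Y\mid T=0)/(1-\widehat p)$, where $\widehat p=\sum_iT_i/N$.

**Remark 1.** A user's outcome may determine that user's sampling probability, because the weight in (1) undoes the selection. It must not determine the user's proxy. Simply zeroing the predictions of inactive users would bias the estimate whenever treatment affects activity.

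**Remark 2.** Unless the first term in the minimum (2) is strictly the smallest, $u=g$ and $\ell=1/(2\kappa_C)$. Thus only weak predictors are rescaled.

### 2.4 The behavior of SPRATE

Proofs are collected in the Appendix. The main guarantee makes no assumption about the quality of the predictor.

**Theorem 1.** *Let $g\in L^2$ satisfy $E[Yg]=Eg^2$, and let $C\ge1$. The design (2)–(5) satisfies*
$$E\pi\le Cs,\qquad v(h,\pi)\le E[r^2/\pi]\le\kappa(C,\rho)\,v_{\rm ML}.$$

Theorem 1 also applies to the empirical law, which gives a finite-sample statement for every learner. In an A/A test, condition on the outcomes, predictions and nonzero arm sizes. The variance of $\widehat\tau$ is then at most $\kappa_C$ times that of the difference in means of $Y_i-G_i$.

For inference under arbitrary treatment effects, we use the following conditions.

**Assumption 1.** i) $K$ is fixed, and $\int(\widehat g_k-g_0)^2\,dP\to_p0$ for each $k$, where $0<\operatorname{Var}(g_0(X))<\infty$. ii) $\rho\ne1/2$, and (5) has a unique positive solution.

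Condition i) allows $g_0$ to differ from $E[Y\mid X]$. Condition ii) makes the tuning parameters converge.

**Proposition 1.** *Under Assumption 1, $\sqrt N(\widehat\tau-\tau)\rightsquigarrow\mathcal N(0,\sigma^2)$ and $\widehat\sigma^2\to_p\sigma^2$, where*
$$\sigma^2=\frac{\operatorname{Var}(\widetilde Y\mid T=1)}p+\frac{\operatorname{Var}(\widetilde Y\mid T=0)}{1-p}$$
*is evaluated at the population design (2)–(5).*

The usual normal CIs are therefore valid whenever $\sigma>0$.

A row often holds many related metrics, and one might expect the number of rows needed to grow with their number. It depends only on how many users are active on at least one of them.

**Theorem 2.** *Let $Y$ and $g(X)$ be square-integrable vectors in $\mathbb R^d$, and let $s=P(Y\ne0)$. For every $C\ge1$, there are scalar functions $\lambda(X),\pi(X,Y)\in[0,1]$ with $E\pi\le Cs$ such that $r=Y-\lambda(X)g(X)$ satisfies*
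$$E[rr^\top/\pi]\preceq\kappa_C\,E[(Y-g)(Y-g)^\top].$$

One sample of rows thus serves every linear combination of the metrics, with a factor independent of $d$.

### 2.5 The efficiency bound

For $0<b<1$, define
$$v^*(b)=\inf\{v(h,\pi):E\pi\le b\}.$$
We compare this with arbitrary algorithms. These may know $P$, randomize, choose each lookup using everything seen so far, and return any estimate. An algorithm *has budget $b$* if it reads at most $bN+o_p(N)$ rows under the A/A law.

Given a bounded vector $\psi(X,Y)$ with $E[\psi\mid X]=0$, let $P_{N,\theta}$ be the law with $(X,Y)\sim P$ and
$$P_{N,\theta}(T=1\mid X,Y)=p+p(1-p)\,\theta^\top\psi/\sqrt N.$$
Here $T$ is still Bernoulli$(p)$ and independent of $X$. So this is a randomized experiment, and its effect is $\tau_\theta=\theta^\top E[\psi Y]/\sqrt N$.

**Theorem 3.** *For every $0\le v<v^*(b)$, there is such a $\psi$ with the following property. For every algorithm with budget $b$, every nondecreasing lower semicontinuous loss $w\ge0$, and every $H_N\to\infty$ with $H_N=o(\sqrt N)$,*
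$$\liminf_{N\to\infty}\ \sup_{|\theta|\le H_N}E_{N,\theta}\,w\big(\sqrt N|\widehat\tau-\tau_\theta|\big)\ \ge\ E\,w\Big(\sqrt{\tfrac{v}{p(1-p)}}\,|Z|\Big),\qquad Z\sim\mathcal N(0,1).$$

By the central limit theorem, a fixed design has limit law $\mathcal N(0,v(h,\pi)/(p(1-p)))$ along these alternatives. Hence $v^*(b)/(p(1-p))$ is the exact efficiency bound, and adaptive lookups do not improve on a sparse metric prepared in advance. When $p=1/2$, a design's variance is at most $4v(h,\pi)$ under every effect. In that case $4v^*(b)$ is also the minimax variance over all experiments with pooled law $P$.

The bound identifies the right training loss. Define the reverse Huber function
$$\beta_c(z)=\min_{0\le\pi\le1}\Big(\frac{z^2}{\pi}+c^2\pi\Big)=2c|z|+(|z|-c)_+^2. \tag{6}$$
For $c>0$, the minimum is attained at $\pi=\min(1,|z|/c)$.

**Proposition 2.** *We have*
$$v^*(b)=\inf_{a\in\mathbb R}\ \sup_{c\ge0}\Big\{\inf_hE\big[\beta_c(Y-h(X))-2a(Y-h(X))\big]+a^2-c^2b\Big\}.$$
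*The proxy of any optimal design attains the inner infimum for $a=Er$ and some $c$.*

This loss is quadratic for large residuals and, when $c>0$, has a kink at zero. An atom of $Y$ at zero can therefore hold the optimal proxy exactly at zero, producing the sparsity that censoring imposes by hand.

Our last result shows that the constant in Theorem 1 is sharp.

**Theorem 4.** *For every $C\ge1$ and $\rho\in(0,1)$, there is a sequence of laws with $Y\ge0$, $g=E[Y\mid X]$, $Eg^2/EY^2=\rho$ and $s\to0$, along which*
$$v^*(Cs)/v_{\rm ML}\to\kappa(C,\rho).$$
*By Theorem 3, no algorithm with budget $Cs$ can guarantee a smaller factor.*

## 3 Numerical results

Table 1 evaluates the optimal guarantee $1-\kappa(C,\rho)(1-\rho)$ in the sparse limit, where $\rho=R^2$. The entries come from the formula, not from simulations. The value $0.73$ is close to the average reduction reported by Guo et al., although their metrics need not be sparse.

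**Table 1.** Best guaranteed variance reduction relative to the difference in means.

| $R^2$ | $C=1$ | $C=1.25$ | $C=2$ | $C=5$ | All rows |
|---|---|---|---|---|---|
| 0.20 | 0% | 1.5% | 5.9% | 15.3% | 20% |
| 0.50 | 0% | 20.0% | 39.6% | 47.0% | 50% |
| 0.73 | 46.0% | 56.8% | 67.4% | 71.4% | 73% |
| 0.90 | 80.0% | 84.0% | 87.9% | 89.4% | 90% |

With one active user in a thousand, reading $0.5\%$ of the rows gives A/A intervals at most $3\%$ wider than MLRATE's. In general, coming within a factor $1+\varepsilon$ of MLRATE's variance requires about $sN/(4\varepsilon)$ rows in the worst case, for small $\varepsilon$.

Censoring does not attain these guarantees, even with exact predictions. Suppose a vanishing fraction of users have Bernoulli$(\mu)$ outcomes and the rest have outcome zero, and put $z=\mu/(1-\mu)$. Allowing random tie-breaking, censoring can afford to keep the predictions of a fraction $f\le(C-1)z$ of the first group. Its variance relative to MLRATE tends to $1+z(1-f)$.

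At $C=1$ censoring gains nothing over the difference in means, however large $R^2$ is. For $C>1$, taking $z=1/(2(C-1))$ gives a ratio of at least $1+1/(4(C-1))$. This is only slightly above $\kappa_C$ for large $C$, but it diverges as $C\downarrow1$, whereas $\kappa_C\le2$.

## 4 Implementation

SPRATE needs no regression at query time. A platform that already computes differences in means for sparse metrics can store $\widetilde Y$ as one more metric. Preparation requires a pooled regression and a bisection for $c$, repeated when outcomes are refreshed. The uniforms $U_i$ must be independent of the assignments.

The atom need not be at zero. If most users' outcomes equal a known function of their covariates, such as last week's subscription status, one can subtract that function first. Then $s$ is the fraction of users whose status changes.

Segment breakdowns $Y1\{X\in A\}$ and exceedances $1\{Y>y\}$ with $y\ge0$ vanish whenever $Y$ does. By Theorem 2, any finite list of them can share one sample at no extra cost in rows. Finding that design is a convex feasibility problem.

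## 5 Conclusion

The cost of ML variance reduction scales with the number of active users, and its worst-case price in variance is exactly $\kappa(C,\rho)$. Soft thresholding followed by residual sampling attains this price with any predictor.

The optimality statements concern small effects, or the worst case over effects when $p=1/2$. Adaptive lookups may do better at a particular large effect. The lower bound also charges for every assignment read, and so does not cover systems that keep joint aggregates of assignments and covariates for free.

## Appendix

### A Proof of Theorem 1

We show that for every $c>0$,
$$E\beta_c(q_c)\le\kappa\,v_{\rm ML}+Cc^2s. \tag{7}$$
This suffices. Since $|r|\le q_c$, (6) gives $E[r^2/\pi_c]+c^2E\pi_c\le E\beta_c(q_c)$, so any solution of (5) has the required variance. If (5) has no solution, then $E\pi_c<Cs$ for all $c>0$. Let $c\downarrow0$ and use Fatou's lemma with $\beta_c(z)\ge z^2$. This gives $P(Y\ne u)\le Cs$ and $E(Y-u)^2\le\kappa v_{\rm ML}$, as required.

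Put $\omega_C=\min\{1,\sqrt{C/(C-1)}-1\}$. We use Lemma 1 of Appendix G.

**Case 1: $\omega=\omega_C$.** We claim that $u=g$ and that, pointwise,
$$\beta_c(q_c)\le\kappa_C|Y-g|^2+Cc^2\,1\{Y\ne0\}. \tag{8}$$
If $\omega=1$, then $\ell=C/4\le1/3$ and $\kappa=2/C=1/(2\ell)$. Parts (i) and (iii) of the lemma give (8).

If $\omega<1$, then $(C-1)\omega(\omega+2)=1$. Hence $\ell=1/(\omega+2)$ and again $\kappa=1/(2\ell)$. With $\delta=\ell\omega=1-2\ell$, we have $\ell^2/\delta=C-1$. Parts (i) and (ii) give (8). Taking expectations yields (7).

**Case 2: $\omega=\rho/(1-\rho)<\omega_C$.** Rescale so that $EY^2=1$ and $E[Yg]=Eg^2=\rho$. Let $\delta=\ell\omega=(C-1)\omega^2$ and $t=2\ell\kappa$. Then
$$\kappa v_{\rm ML}=\frac1{1+\delta},\qquad t\rho=\frac{2\delta}{1+\delta}.$$
If $\delta=0$, then $\ell=u=0$, and (7) follows from $\beta_c(Y)\le Y^2+c^21\{Y\ne0\}$.

Otherwise $\ell^2/\delta=C-1$, and $(C-1)\omega(\omega+2)\le1$ gives $2\ell\le1-\delta$. By parts (i) and (ii),
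$$E\beta_c(q_c)-Cc^2s\le\frac{E(Y-tg)^2}{1-\delta}+\Big(\frac1{2\ell}-\frac1{1-\delta}\Big)t^2E[g^2;Y=0].$$
The coefficient in parentheses is nonnegative. Cauchy–Schwarz gives $\rho^2=(E[Yg])^2\le E[g^2;Y\ne0]$, so $E[g^2;Y=0]\le\rho(1-\rho)$. The right side is therefore at most
$$\frac{(1-t\rho)^2}{1-\delta}+\frac{(t\rho)^2}{2\delta}=\frac{1-\delta}{(1+\delta)^2}+\frac{2\delta}{(1+\delta)^2}=\frac1{1+\delta}.\qquad\blacksquare$$

### B Proof of Proposition 1

Let $\|\cdot\|_N$ be the empirical $L^2$ norm. Hats denote the sample quantities of Algorithm 1.

**Step 1: tuning.** Conditional Markov inequalities give $\|\widehat g_{k(\cdot)}-g_0\|_N\to_p0$. So the regression coefficients, $\widehat s$ and $\widehat\rho$ are consistent. As $(\ell,\kappa)$ is continuous in $\rho$ away from $1/2$, we get $\widehat\ell\to_p\ell$ and $\|\widehat u-u\|_N\to_p0$.

For fixed $c$, the function $\pi_c$ is Lipschitz in $(u,\ell)$, so the empirical cost converges to $E\pi_c$. Monotonicity and uniqueness of the root imply that $\widehat c$ exists with probability tending to one and is consistent. Consequently $\|\widehat r-r\|_N+\|\widehat q-q\|_N\to_p0$.

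**Step 2: the proxy.** We show that
$$N^{-1/2}\sum_i(T_i-p)\big(\widehat h_i-h(X_i)\big)\to_p0. \tag{9}$$
We use the following facts from van der Vaart (1998, Theorem 19.5, Example 19.7 and Corollary 19.35). A class that is Lipschitz in a bounded Euclidean parameter, with a square-integrable Lipschitz constant, has polynomial bracketing numbers and is Donsker. The expected supremum of an empirical process is at most a constant times the bracketing entropy integral, taken up to the $L^2$ norm of an envelope.

Let $\vartheta=(a_0,a_1,\lambda)$ range over a compact neighborhood, with $\lambda\ge0$, of its population value. Define
$$F_{\vartheta,f}=(T-p)\,S_\lambda(a_0+a_1f(X)).$$
These functions have mean zero and are Lipschitz in $\vartheta$ with constant $2+|f|$.

Condition on the training data for fold $k$. The class $\{F_{\vartheta,\widehat g_k}-F_{\vartheta,g_0}\}$ has envelope $O(|\widehat g_k-g_0|)$. Its bracketing numbers are $O(\epsilon^{-3})$ on the event $\int(\widehat g_k-g_0)^2dP\le1$. Hence its empirical process over fold $k$ is uniformly $o_p(1)$, and we may replace $\widehat g_k$ by $g_0$. Asymptotic equicontinuity of the Donsker class $\{F_{\vartheta,g_0}\}$ then lets us replace $\widehat\vartheta$ by its limit. This proves (9).

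**Step 3: the sampling.** Let $D_i$ be the sample version of $\widetilde Y_i$ minus the population version, built from the same $U_i$. Given the data and predictions, the $D_i$ are independent. Their means are $h(X_i)-\widehat h_i$, and their second moments are
$$\Phi_i=\frac{\widehat r_i^2}{\widehat\pi_i}+\frac{r_i^2}{\pi_i}-\frac{2r_i\widehat r_i}{\max(\pi_i,\widehat\pi_i)}.$$
Since $|r|\le q$ and $|r|/\pi\le\max(q,c)$, this expression is continuous in the triples $(r,q,c)$ and $(\widehat r,\widehat q,\widehat c)$, including where $q$ or $\widehat q$ is zero. It vanishes when the triples agree, and it is $O(1+q^2+\widehat q^2)$ for $\widehat c$ near $c$.

Truncating at large $q$, and using Step 1 and $Eq^2<\infty$, gives $N^{-1}\sum_i\Phi_i\to_p0$. Hence $\|D\|_N\to_p0$. Conditional Chebyshev and (9) also give $N^{-1/2}\sum_i(T_i-p)D_i\to_p0$.

The difference in means of $D$ equals $\sum_i(T_i-\widehat p)D_i/(N\widehat p(1-\widehat p))$, which is therefore $o_p(N^{-1/2})$. The within-arm sample variances change by $o_p(1)$. The central limit theorem and the law of large numbers for the iid population version finish the proof. $\blacksquare$

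### C Proof of Theorem 2

Case 1 of Appendix A does not use $E[Yg]=Eg^2$. The only properties of soft thresholding it needs are $|S_\lambda(u)|=(|u|-\lambda)_+$ and $|u-S_\lambda(u)|\le\lambda$, which hold in any norm. Apply that argument with $u=g$, $\ell=1/(2\kappa_C)$ and the norm $(x^\top Ax)^{1/2}$, where $A\succ0$. With $\Sigma=E[(Y-g)(Y-g)^\top]$, we obtain a feasible pair $(\lambda,\pi)$ such that
$$E[r^\top Ar/\pi]\le\kappa_C\operatorname{tr}(A\Sigma). \tag{10}$$

The feasible pairs form a convex, weakly compact subset of $L^2\times L^2$. For each $x\in\mathbb R^d$, the map $(\lambda,\pi)\mapsto E[(x^\top r)^2/\pi]\in[0,\infty]$ is convex. It is lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous.

Let $\mathcal U$ be the set of symmetric matrices that dominate $E[rr^\top/\pi]$ for some feasible pair. By the previous paragraph, $\mathcal U$ is convex and closed. It is also stable under adding positive semidefinite matrices.

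If $\kappa_C\Sigma\notin\mathcal U$, strict separation gives $A\succeq0$ with
$$\kappa_C\operatorname{tr}(A\Sigma)<\inf_{M\in\mathcal U}\operatorname{tr}(AM).$$
Every $M\in\mathcal U$ is positive semidefinite, so the inequality persists for $A+\epsilon I$ with small $\epsilon>0$. This contradicts (10). $\blacksquare$

### D Proof of Theorem 3

Let $\Psi$ be the space of bounded scalar functions $\psi$ with $E[\psi\mid X]=0$. Let $\Pi=\{\pi:0\le\pi\le1,\ E\pi\le b\}$. For $\pi\in\Pi$, equip $L^2(\pi\,dP)$ with the equivalent inner product
$$\langle f,f'\rangle_\pi=E[\pi ff']+\frac{E[\pi f]\,E[\pi f']}{1-E\pi}.$$

**Step 1: duality.** We claim that
$$M:=\sup_{\psi\in\Psi}\{2E[\psi Y]-\langle\psi,\psi\rangle_\pi\}\ge v^*(b).$$
Suppose $M<\infty$. Then the functional $\psi\mapsto E[\psi Y]$ has squared norm $M$. By the Riesz theorem, it is represented by some $f$ with $\langle f,f\rangle_\pi=M$.

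Put $a=E[\pi f]/(1-E\pi)$ and $r=\pi(f+a)\in L^2(P)$. Then $E[\psi(Y-r)]=0$ for all $\psi\in\Psi$. Taking $\psi=\phi-E[\phi\mid X]$ for bounded $\phi$ shows that $Y-r$ is a function $h(X)$. Also $Er=a$, so
$$v(h,\pi)=E[\pi(f+a)^2]-a^2=E[\pi f^2]+a^2(1-E\pi)=M.$$
This proves the claim.

**Step 2: finitely many directions.** The set $\Pi$ is weakly compact in $L^2$, and $\pi\mapsto\langle\psi,\psi\rangle_\pi$ is weakly continuous on it. Step 1 and a finite subcover give $\psi=(\psi^{(1)},\dots,\psi^{(d)})$ such that, with $\gamma=E[\psi Y]$,
$$\min_{\pi\in\Pi}\ \max_j\ \{2\gamma_j-\langle\psi^{(j)},\psi^{(j)}\rangle_\pi\}>v. \tag{11}$$
In Steps 2 and 3, probabilities refer to the A/A law. Let $S$ be the set of rows read and $\psi_i=\psi(X_i,Y_i)$. With $\bar\psi$ the average of $\psi_i$ over unread rows, define
$$J_N=\frac1N\sum_{i\in S}\psi_i\psi_i^\top+\frac{N-|S|}N\,\bar\psi\bar\psi^\top.$$

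Partition the range of $\psi$ into finitely many cells of diameter at most $\eta$. On each cell, let $\pi$ be the fraction of its users that are read. Multiplying by $1-o_p(1)$ if necessary puts $\pi$ in $\Pi$. The cell frequencies converge and $N^{-1}\sum_i\psi_i\to_p0$, so
$$(J_N)_{jj}=\langle\psi^{(j)},\psi^{(j)}\rangle_\pi+O(\eta)+o_p(1).$$
Taking $\eta$ small and using (11), with probability tending to one,
$$\max_j\{2\gamma_j-(J_N)_{jj}\}\ge v. \tag{12}$$

**Step 3: the likelihood.** Let $\mathcal V$ denote everything the algorithm sees, including its own randomness. Put $\nu=p(1-p)$ and $\Delta=N^{-1/2}\sum_i(T_i-p)\psi_i$. For fixed $\theta$, the full-data likelihood ratio is
$$\prod_i\big(1+(T_i-p)\theta^\top\psi_i/\sqrt N\big)=\exp\big(\theta^\top\Delta-\tfrac\nu2\theta^\top E[\psi\psi^\top]\theta\big)+o_{L^1}(1).$$
Taylor expansion gives this in probability, and both expressions have bounded second moments.

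The probability of a sequence of lookups depends on the assignments only through their total and the entries read. So, given $\mathcal V$, the treated unread users form a simple random sample of the unread users.

The sampling fraction tends to $p$. To see this, continue the lookups through all $N$ users. Given the total, the revealed values appear in uniformly random order, so unconditionally they are iid Bernoulli$(p)$. Their partial sums are uniformly within $O_p(\sqrt N)$ of their means, and at least $(1-b)N-o_p(N)$ users are unread.

It follows that
$$\operatorname{Cov}(\Delta\mid\mathcal V)=\nu\big(E[\psi\psi^\top]-J_N\big)+o_p(1).$$
Also $m_N=E[\Delta\mid\mathcal V]$ is bounded in $L^2$. The likelihood ratio of $\mathcal V$ is the conditional expectation of the full-data ratio. By Lemma 2, it equals
$$L_{N,\theta}=\exp\big(\theta^\top m_N-\tfrac\nu2\theta^\top J_N\theta\big)+o_p(1),$$
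and its second moments are bounded.

**Step 4: the risk.** Pass to a subsequence that attains the lower limit in the theorem and along which, under the A/A law,
$$(m_N,J_N,\sqrt N\widehat\tau)\rightsquigarrow(m,J,D),\qquad D\in[-\infty,\infty].$$
Set $w(\infty)=\sup w$ and $L_\theta=\exp(\theta^\top m-\frac\nu2\theta^\top J\theta)$. Uniform integrability gives $EL_\theta=1$. By the portmanteau theorem, the lower limit is at least $E[L_\theta\,w(|D-\theta^\top\gamma|)]$ for every fixed $\theta$.

Average this bound over $\theta\sim\mathcal N(0,I/\epsilon)$. Given $(m,J,D)$, the prior weighted by $L_\theta$ is a multiple of a Gaussian law with precision $\nu J+\epsilon I$, and the multiple has expectation one. Under that Gaussian law, $\theta^\top\gamma$ has variance
$$\gamma^\top(\nu J+\epsilon I)^{-1}\gamma=\sup_x\{2x^\top\gamma-x^\top(\nu J+\epsilon I)x\}\ge\frac v\nu-\frac\epsilon{\nu^2}.$$
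For the inequality, take $x$ to be $1/\nu$ times a coordinate vector and use (12). The expected loss $w$ of a normal error is smallest when the error is centered, and it increases with the variance. Letting $\epsilon\downarrow0$ completes the proof. $\blacksquare$

### E Proof of Proposition 2

Write $-(Er)^2=\min_a(a^2-2aEr)$ and exchange the infima. For fixed $a$, the functional $E[r^2/\pi-2ar]$ is jointly convex in $(h,\pi)$ and is at least $-a^2$. The single constraint $E\pi\le b$ holds strictly at $\pi\equiv b/2$, where the functional is finite.

Lagrange duality therefore holds, with an optimal multiplier $c^2\ge0$. Minimizing the Lagrangian pointwise over $\pi$, using (6), gives the formula. An optimal design solves the convex problem for $a=Er$, so it also minimizes the corresponding Lagrangian. $\blacksquare$

### F Proof of Theorem 4

Let $\mu=\omega/(1+\omega)$, so that $0<\mu\le\min(\rho,1/2)$. For small $e>0$, let $X$ equal $0,1,2$ with probabilities $1-e-e^2$, $e$ and $e^2$. Let $Y=0$ on $\{X=0\}$, $Y\sim\text{Bernoulli}(\mu)$ on $\{X=1\}$, and $Y=M\ge0$ on $\{X=2\}$, where
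$$eM^2=\mu(\rho-\mu)/(1-\rho).$$
With $g=E[Y\mid X]$, we have $v_{\rm ML}=e\mu(1-\mu)=(1-\rho)EY^2$ and $s\le e\mu+e^2$.

Consider any design with $E\pi\le Cs$. Write $\pi_y=\pi(1,y)$ and $h_1=h(1)$. By Cauchy–Schwarz, $(Er)^2\le Cs\,E[r^2/\pi]$. Hence
$$\frac{v(h,\pi)}{1-Cs}\ge e\Big[\frac{\mu(1-h_1)^2}{\pi_1}+\frac{(1-\mu)h_1^2}{\pi_0}\Big]\ge e\Big[\frac{\pi_1}\mu+\frac{\pi_0}{1-\mu}\Big]^{-1}.$$
The budget gives $\mu\pi_1+(1-\mu)\pi_0\le C(\mu+e)$. Since $\mu\le1/2$ and $\pi_1\le1$,
$$\frac{\pi_1}\mu+\frac{\pi_0}{1-\mu}\le\frac1\mu+\frac{(C-1)\mu+Ce}{(1-\mu)^2}=\frac{1+(C-1)\omega^2}\mu+O(e).$$
Therefore
$$\liminf_{e\downarrow0}\frac{v^*(Cs)}{v_{\rm ML}}\ge\frac1{(1-\mu)(1+(C-1)\omega^2)}=\kappa(C,\rho).$$
Theorem 1 gives the matching upper bound. $\blacksquare$

### G Auxiliary lemmas

**Lemma 1.** *For $z\ge0$, $c>0$ and $0<\ell\le1/2$:*

*(i) $\beta_c((z-\ell c)_+)\le z^2/(2\ell)$.*

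*(ii) $\beta_c(z+\ell c)\le z^2/(1-\delta)+(1+\ell^2/\delta)c^2$ for $0<\delta<1$.*

*(iii) $\beta_c(z+\ell c)\le z^2/(2\ell)+4\ell c^2$ if $\ell\le1/3$.*

*Proof.* By scaling, take $c=1$. Part (i) is trivial if $z\le\ell$. Otherwise put $x=z-\ell$, and note that
$$z^2/(2\ell)-2x=(x-\ell)^2/(2\ell)\ge(x-1)_+^2.$$
For (ii), combine $\beta_1(x)\le x^2+1$ with $(z+\ell)^2\le z^2/(1-\delta)+\ell^2/\delta$. For (iii), put $x=z+\ell$, and note that
$$z^2/(2\ell)+4\ell-2x=(x-3\ell)^2/(2\ell)\ge(x-1)_+^2.\qquad\blacksquare$$

**Lemma 2.** *Let $W$ be $N^{-1/2}$ times the centered sum of a simple random sample from at most $N$ numbers in $[-M,M]$. For fixed $M$, we have $Ee^W=e^{\operatorname{Var}(W)/2}+o(1)$ as $N\to\infty$, uniformly over the numbers and the sample size.*

*Proof.* It suffices to consider sequences along which $\operatorname{Var}(W)$ converges. If the limit is zero, then $W\to_p0$. Otherwise the summands are $O(N^{-1/2})$, so the Lindeberg condition holds, and $W$ is asymptotically normal by Hájek (1960). Exponential moments under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). So $Ee^{2W}\le e^{2M^2}$, and $e^W$ is uniformly integrable. $\blacksquare$
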